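# Boosting Arbitrary Parametric Distributions: Which Operations Knowledge Can Be Integrated with Machine Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional boosting takes a parametric family suggested by domain knowledge and fits its parameters as tree ensembles. Statistical guarantees have been limited to special families, such as the Generalized Normal Distribution (GND), whose estimation reduces to convex problems. We determine exactly which families can be boosted. Every continuous family on a compact convex parameter set has an *order* $m^*$, defined without reference to covariates. Suppose its parameters are ensembles of depth-$r$ trees. Then it can be boosted under every covariate distribution, in a number of rounds independent of the number $p$ of covariates, if and only if the base learners may combine $rm^*$ covariates. Necessity holds for every loss function. We then show that every regular identifiable family has finite order. For each such family, $O(\log n)$ runs of least-squares boosting attain squared error $O(\sqrt{\log(pn)/n})$, plus a constant multiple of the misspecification error. No convexity is assumed. The GND with covariate-dependent shape has order one, as do the gamma, Weibull and Student $t$ families. Rounding a GND response can raise the order, and the minimum of two exponential clocks has infinite order.

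*Key words:* Distributional Machine Learning, Gradient Boosting, Non-convex Likelihoods, Wait Times, Service Times

## 1. Introduction

Operations research often tells us the form of a distribution, while machine learning (ML) can tell us how its parameters vary with covariates. Gürlek, de Véricourt and Lee (2024) show that combining the two improves forecasts of wait and service times in an emergency department. They also point out a gap. Popular algorithms for this task (Mayr et al. 2012, Duan et al. 2020) descend a non-convex negative log-likelihood and come without consistency guarantees. They close the gap for the GND with known shape, with parameters that are constant on the cells of a fixed grid, by solving one convex problem for the location and another for the scale.

Two questions remain. First, operations knowledge comes in many forms besides the GND, including mixtures, rounded durations and distributions whose shape varies. Which of these can be boosted at all? Second, such knowledge is usually approximate, as with the exponential law for waits in heavy traffic (Kingman 1962). Can a computable estimator be guaranteed to degrade in proportion to the approximation error?

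This paper answers both. Call a prior on the parameters *$m$-blind* if observing the response leaves its moments up to degree $m$ unchanged. The *order* $m^*$ of the family is the first degree at which only trivial priors are blind.

Theorem 1 shows that the order is the exact factor by which the fitted trees must be deeper than the true ones. At that depth, repeated least-squares boosting succeeds for every covariate distribution. One level below it, no loss function lets boosting reliably find the relevant covariates.

Theorem 2 shows that the order is finite for every smooth identifiable family with linearly independent derivatives. Each such family has a polynomial-time boosting algorithm that converges globally, at the usual rate for $\ell_1$-constrained regression, and tolerates misspecification. Table 1 lists the orders established in this paper.

**Table 1.** Orders of parametric families

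| Family | Order $m^*$ |
|---|---|
| Normal, Laplace, log-normal, exponential, Weibull | 1 |
| GND with varying shape, gamma, beta, Student $t$, zero-inflated Poisson | 1 |
| Any regular identifiable family | finite |
| GND rounded to finitely many bins, $(\mu,\log b)$ in a large box | finite, at least 2 |
| Mixture of $K$ exponentials, in its weights and rates | at most $2K$ |
| Minimum of two exponential clocks, in their log-rates | $\infty$ |

In terms of methodological contribution, the classical consistency theory of boosting requires a convex loss (Zhang and Yu 2005). Recent work on multi-parameter boosting concerns the empirical risk (Chapelle et al. 2026). Delong et al. (2026) characterize the updates that decrease it, and note that the limit need not be optimal. Robust estimators for general conditional models exist (Baraud and Birgé 2018, Alquier and Gerber 2024), but they are defined by global optimization of generally non-convex criteria. To our knowledge, no earlier polynomial-time method covers all regular families under arbitrary covariate distributions.

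Our algorithm builds on three known ideas. Residual fitting learns models with a *monotone* link (Kakade et al. 2011, Agarwal et al. 2014, Juditsky and Nemirovski 2019). Our pseudo-residuals are a quantitative form of oriented identification functions (Fissler and Ziegel 2016). Polynomial features can approximate a link, at a degree that grows with the required accuracy (Shalev-Shwartz et al. 2011, Goel and Klivans 2019). What is new is that one fixed degree makes any regular family behave like a monotone link, with no approximation bias.

Finally, we contribute to the literature on exponents that govern learnability. The generative exponent (Damian et al. 2024, Diakonikolas et al. 2025) applies to Gaussian covariates, and the leap exponent (Joshi et al. 2024) to independent ones. The order is a version of the generative exponent maximized over priors, and it applies to all covariate distributions at once. Globus-Harris et al. (2023) characterize when multicalibration yields optimal regression through a weak learning condition on the joint law of the data. Our criterion involves the response family alone.

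## 2. Boosted Parametric Families

Let $\Theta\subset\mathbb R^k$ be compact and convex, and let $Q_\theta$ have density $q_\theta$ with respect to a $\sigma$-finite measure $\lambda$. Link functions are absorbed into $\theta$. For the GND, whose density is proportional to $\exp\{-|y-\mu|^\gamma/(\gamma b^\gamma)\}$, one may take $\theta=(\mu,\log b)$ or $(\mu,\log\gamma,\log b)$. We write $E_\theta$ for expectation under $Q_\theta$, $|\cdot|$ for the Euclidean norm, $\|Q-Q'\|_1$ for the total variation ($L^1$) distance, and $\|\cdot\|_2$ for the norm of $L^2(P_X)$.

The covariates are $X\in\mathbb R^p$. A *rule of depth $\ell$* is a product of at most $\ell$ indicators of the form $I(x^{(j)}\le c)$ or $I(x^{(j)}>c)$. It is a leaf of a tree of depth $\ell$. Define the convex class of vector-valued functions

$$\mathcal F_{\ell,B}=\{x\mapsto E[a\,h(x)] : (a,h)\text{ is random},\ |a|\le B,\ h\text{ is a rule of depth }\ell\}.$$

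It contains every ensemble of depth-$\ell$ trees whose leaf values have norms summing to at most $B$. For $B\ge1$, the boosted version of the family is

$$Y\mid X\sim Q_{\theta(X)},\qquad \theta(\cdot)\in\mathcal F_{r,B},\qquad \theta(X)\in\Theta\ \text{a.s.}\tag{1}$$

The distribution $P_X$ is arbitrary. We observe $n$ independent copies of $(X,Y)$. Errors are averaged over the sample and a new $X$.

### 2.1. The Order of a Family

For a degree $m$, let

$$v(\theta)=(\theta,\theta^{\otimes2},\dots,\theta^{\otimes m})\in\mathbb R^D,\qquad \mathcal K=\operatorname{conv}v(\Theta).$$

**Definition 1.** A prior $\pi$ on $\Theta$ is *$m$-blind* if, for some $t\in\mathbb R^D$,

$$\int\{v(\theta)-t\}\,q_\theta(y)\,d\pi(\theta)=0\quad\text{for }\lambda\text{-almost every }y.\tag{2}$$

It is *trivial* if $Q_\theta$ is the same for $\pi$-almost every $\theta$. The *order* $m^*$ is the least $m\ge1$ for which every $m$-blind prior is trivial. If there is no such $m$, then $m^*=\infty$.

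Integrating (2) over $y$ gives $t=\int v\,d\pi$. Blindness therefore means that every polynomial in $\theta$ of degree at most $m$ is uncorrelated with every bounded function of $Y$. Every prior is $0$-blind.

For example, take a $1$-blind prior for the normal family with $\theta=(\mu,\log b)$. Then $\operatorname{Var}\mu=\operatorname{Cov}(\mu,Y)=0$, so $\mu$ is constant. Next, $\operatorname{Cov}(\log b,b^2)=\operatorname{Cov}(\log b,(Y-\mu)^2)=0$, so $b$ is constant. Thus $m^*=1$. This is the decoupling of Gürlek et al. (2024), restated as a property of priors.

### 2.2. Estimation Algorithm

We estimate $v(\theta(x))$ in place of $\theta(x)$. This is again a tree ensemble:

$$\theta\in\mathcal F_{r,B}\ \Longrightarrow\ v\circ\theta\in\mathcal F_{mr,B_m},\qquad B_m=B+\dots+B^m.\tag{3}$$

Indeed, $\theta(x)^{\otimes j}=E[a_1\otimes\dots\otimes a_j\,h_1(x)\cdots h_j(x)]$ for independent copies $(a_i,h_i)$. To obtain (3), choose block $j$ with probability $B^j/B_m$ and multiply its coefficient by $B_m/B^j$.

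The likelihood gradient is replaced by a bounded *pseudo-residual* $\psi_t(y)\in\mathbb R^D$, where $t\in\mathcal K$ is the current prediction. It is constructed in Section 3.2 so that its mean under $Q_\theta$ points from $t$ towards $v(\theta)$. It does not depend on the data, $p$, $r$ or $B$.

> **Algorithm 1.** Fitting model (1), given $m$, $\psi$ and a step size $\eta$
>
> 1. Split the sample into disjoint subsamples $\mathcal S_1,\dots,\mathcal S_S$. Let $t_0(x)$ be a constant in $\mathcal K$.
> 2. For $j=1,\dots,S$:
>    - Form $z_i=t_{j-1}(x_i)+\eta\,\psi_{t_{j-1}(x_i)}(y_i)$ for $i\in\mathcal S_j$.
>    - Regress $z_i$ on $x_i$ over $\mathcal F_{mr,B_m}$ by least-squares boosting (Algorithm 2 in Appendix A).
>    - Let $t_j(x)$ be the Euclidean projection of the fitted value onto $\mathcal K$.
> 3. Return $\hat\theta(x)\in\Theta$, the first $k$ coordinates of $t_S(x)$.

When the parameters need not be identifiable, we return instead the forecast

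$$\hat Q(x)=S^{-1}\sum_{j=0}^{S-1}Q_{\tau(t_j(x))},\tag{4}$$

where the map $\tau:\mathcal K\to\Theta$ is supplied with $\psi$ by Proposition 1.

## 3. Statistical Guarantees for Boosted Families

Section 3.1 states and proves the main results, using the supporting results of Section 3.2. There are two conditions, both on the family alone.

**Assumption 1.** The map $\theta\mapsto q_\theta$ is continuous from $\Theta$ to $L^1(\lambda)$ and is not constant.

**Assumption 2 (regularity).** The map $\theta\mapsto q_\theta$ is continuously differentiable from a neighbourhood of $\Theta$ to $L^1(\lambda)$. It is one-to-one on $\Theta$, and its $k$ partial derivatives are linearly independent at every point of $\Theta$.

To rule out all losses at once, we need a broad notion of boosting.

**Definition 2.** An *$\ell$-local procedure* works in rounds. In each round it scores every set $I$ of at most $\ell$ covariates and selects the best, breaking ties by a fixed ordering. The score may be any measurable function of $I$, the data columns in $I$, the responses, a random seed, and the sets and columns selected earlier. The final forecast is computed from the responses, the seed, and the selected sets and columns. It depends on a new $x$ only through the selected covariates.

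**Remark 1.** This covers gradient, Newton and natural-gradient boosting with the best tree having $\ell$ splits, under any loss, step sizes and subsampling. It also covers trees grown greedily, with $\ell=1$ and one round per split.

Rates of convergence require an infinitesimal version of Definition 1. Under Assumption 2, consider the compact set of secants

$$\mathcal D=\{(\tau,u,s):\tau\in\Theta,\ |u|=1,\ s\ge0,\ \tau+su\in\Theta\},$$

and let $\mathcal D_\tau$ be its section at $\tau$. For a continuously differentiable $f$, put $\Delta f=\{f(\tau+su)-f(\tau)\}/s$, with $\Delta f=\partial_uf(\tau)$ when $s=0$. Then $\Delta f$ is continuous on $\mathcal D$. We call the degree $m$ *stable* if there is no $\tau\in\Theta$ and probability measure $\nu$ on $\mathcal D_\tau$ with

$$\int\Delta v\,\Delta q\,d\nu=0\quad\text{in }L^1(\lambda)^D.\tag{5}$$

### 3.1. Necessary and Sufficient Depth, and Rates of Convergence

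**Theorem 1.** *Let Assumption 1 hold, and fix $r,\ell\ge1$.*

*(a) Suppose $\ell\ge rm^*$. For every $B$ and $\varepsilon>0$ there are $J$ and $C$, independent of $p$, with the following property. Algorithm 1 with output (4) can be run as an $\ell$-local procedure with $J$ rounds, and*

$$E\|\hat Q(X)-Q_{\theta(X)}\|_1\le\varepsilon$$

*under every law (1), whenever $n\ge C\log(2p)$.*

*(b) Suppose $\ell<rm^*$. There are $B$ and $c>0$ with the following property. For all large $p$ and all $n$, every $\ell$-local procedure with at most $cp$ rounds has*

$$E\|\hat Q(X)-Q_{\theta(X)}\|_1\ge c$$

*under some law (1).*

With $p$ rounds a procedure can select every covariate, so the number of rounds in (b) has the largest possible order.

**Theorem 2.** *Under Assumptions 1 and 2, $m^*$ is finite and $m^*+2$ is stable. Let $m\ge m^*$ be any stable degree. Algorithm 1 can be run with $O(\log n)$ stages and $O(\sqrt n)$ rules of depth $mr$ so that the following holds. For every law of $(X,Y)$, and every $\theta\in\mathcal F_{r,B}$ with $\theta(X)\in\Theta$ a.s.,*

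$$E|\hat\theta(X)-\theta(X)|^2\le C\left\{E\|P_{Y|X}-Q_{\theta(X)}\|_1^2+B^{2m}\sqrt{\frac{r\log(2pn)}{n}}\right\}.\tag{6}$$

*The same bound holds for $E\|Q_{\hat\theta(X)}-P_{Y|X}\|_1^2$. The constants depend only on the family and $m$.*

**Remark 2.** Each rule is found among at most $\{2p(n+1)\}^{mr}$ candidates. For a fixed family and $r$, the running time is therefore polynomial in $n$ and $p$. Here an evaluation of $\psi$ or of the projection onto $\mathcal K$, both fixed maps, counts as one operation. The rate cannot be improved in general. The normal location family includes $\ell_1$-constrained linear regression, whose minimax squared error has order $\sqrt{\log p/n}$ when $p\ge n$ grows polynomially in $n$ (Raskutti et al. 2011).

In the next two proofs, let $w=v\circ\theta$, $R=\operatorname{diam}\mathcal K$, $M=\sup|\psi|$ and $e_j=(E\|t_j-w\|_2^2)^{1/2}\le R$. Let $\zeta_j$ be the regression function of the stage-$j$ responses, given the earlier subsamples. We apply Proposition 4 conditionally on those subsamples, using (3). Projection onto $\mathcal K$ does not increase the distance to $w(X)\in\mathcal K$, so Minkowski's inequality gives

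$$e_j\le u_j+\delta_j,\qquad u_j=(E\|\zeta_j-w\|_2^2)^{1/2},\tag{7}$$

where $\delta_j$ is the error term of that proposition for $\mathcal S_j$.

*Proof of Theorem 1(a).* Take $m=m^*$, and take $(\psi,\tau)$ from Proposition 1 with $\varepsilon/4$ in place of $\varepsilon$. Use subsamples of equal size and $N$ boosting steps in each, so that $\delta_j=\delta$. Put $d_j=E\|Q_{\tau(t_j(X))}-Q_{\theta(X)}\|_1$.

Since $\zeta_j(x)=t_{j-1}(x)+\eta E_{\theta(x)}\psi_{t_{j-1}(x)}$, expanding the square and using (8) gives

$$u_j^2\le e_{j-1}^2-2\eta(d_{j-1}-\varepsilon/4)+\eta^2M^2.$$

By (7) and $e_j\le R$, we have $e_j^2\le u_j^2+2R\delta$. Summing over $j$,

$$\frac1S\sum_{j=0}^{S-1}d_j\le\frac\varepsilon4+\frac{\eta M^2}{2}+\frac{R^2}{2\eta S}+\frac{R\delta}{\eta}.$$

The left side bounds the error of (4). Choose $\eta$, then $S$, then $\delta$, so that each term is at most $\varepsilon/4$. By Proposition 4, this $\delta$ is reached with $N$ independent of $p$ once $n\ge C\log(2p)$. Each of the $J=SN$ steps selects the best rule on at most $rm^*\le\ell$ covariates, so the procedure is $\ell$-local. ∎

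*Proof of Theorem 2.* The first sentence is Proposition 2. Take $\psi$ and $L$ from Proposition 3, and set $\eta=1/(4L^2)$ and $\rho^2=1-1/(16L^2)$. By (9), for all $t\in\mathcal K$ and $\theta\in\Theta$,

$$|t+\eta E_\theta\psi_t-v(\theta)|^2\le(1-\eta/2+\eta^2L^2)\,|t-v(\theta)|^2=\rho^2|t-v(\theta)|^2.$$

Replacing $Q_{\theta(x)}$ by $P_{Y|x}$ changes the mean of $\psi_t$ by at most $M\|P_{Y|x}-Q_{\theta(x)}\|_1$. With $\xi^2=E\|P_{Y|X}-Q_{\theta(X)}\|_1^2$, inequality (7) becomes

$$e_j\le\rho e_{j-1}+\eta M\xi+\delta_j.$$

We may assume $(1-\rho)n\ge1$, since otherwise (6) holds by boundedness. Use subsample sizes $n_j=\lfloor(1-\rho)\rho^{S-j}n\rfloor$, where $S$ is the largest integer for which $n_1\ge1$. Then $\sum_jn_j\le n$, $S=O(\log n)$ and $\rho^S=O(1/n)$. Run $\lceil\sqrt{n_j}\rceil$ boosting steps in stage $j$, which is $O(\sqrt n)$ in total. Proposition 4 gives

$$\delta_j\le C\rho^{-(S-j)/4}B^m\{r\log(2pn)/n\}^{1/4}.$$

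Solving the recursion,

$$e_S\le\rho^SR+\frac{\eta M\xi}{1-\rho}+\frac{CB^m}{1-\rho^{3/4}}\left\{\frac{r\log(2pn)}{n}\right\}^{1/4}.$$

Since $|\hat\theta-\theta|\le|t_S-w|$, this proves (6). The bound on the forecast follows because $\theta\mapsto q_\theta$ is Lipschitz on $\Theta$. ∎

**Remark 3.** This proof uses the regression step only through (7). It applies to any least-squares method with expected excess risk $O(n^{-\alpha})$, $0<\alpha\le1$, for bounded responses over a convex class containing $v\circ\theta$. The last term of (6) then becomes $O(n^{-\alpha})$. When degree one can be used, distributional regression thus inherits the rate of mean regression over the same class.

*Proof of Theorem 1(b).* Let $m=\lfloor\ell/r\rfloor$. Then $m<m^*$, so there is a nontrivial $m$-blind prior $\pi$. Also $\ell<r(m+1)$.

Draw $\vartheta\sim\pi$. Given $\vartheta$, independently draw $Y\sim Q_\vartheta$ and a block of $p_0$ covariates as in Lemma 2. Since $\vartheta$ is recovered from the block by a function in $\mathcal F_{r,B}$, this law satisfies (1). For any set $T$ of at most $\ell$ covariates in the block and any product set $A$, the probability $P(X_T\in A\mid\vartheta)$ is a polynomial of degree at most $m$. By blindness, $X_T$ is independent of $Y$.

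Now take $G=\lfloor p/p_0\rfloor$ independent copies of the block, and let the remaining covariates be constant. Under $P_g$, the response is attached to block $g$. Under $P_0$, it has the same marginal law but is independent of all blocks. Let $A_g$ be the event that the procedure selects a covariate of block $g$ in its $J$ rounds.

Consider the modified run in which sets meeting block $g$ are barred from selection. For a nonempty subset $T$ of that block with $|T|\le\ell$, define $A_{g,T}$ as follows: in some round of the modified run, a set whose intersection with the block is $T$ outranks the selected set. The two runs agree until the first such occurrence, so $A_g=\bigcup_TA_{g,T}$.

The event $A_{g,T}$ depends only on the seed, the responses, the columns in $T$ and the columns outside block $g$. These have the same joint law under $P_g$ and $P_0$. Therefore

$$P_g(A_g)\le\sum_TP_0(A_{g,T})\le2^{p_0}P_0(A_g).$$

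At most $\ell J$ blocks are touched, so $\sum_gP_0(A_g)\le\ell J$. If $J\le G/(2^{p_0+1}\ell)$, some $g$ has $P_g(A_g)\le1/2$.

Given a sample outside $A_g$, the forecast at a new $X$ is independent of $\vartheta=\theta(X)$. By the triangle inequality its error is at least $\tfrac12E\|Q_\vartheta-Q_{\vartheta'}\|_1$, where $\vartheta'$ is an independent copy of $\vartheta$. This is positive because $\pi$ is nontrivial. ∎

### 3.2. Supporting results

#### 3.2.1. Construction of pseudo-residuals.

**Lemma 1.** *Let $\Omega$ be a compact metric space. Let $a:\Omega\to\mathbb R^D$, $g:\Omega\to L^1(\lambda)$ and $c:\Omega\to\mathbb R$ be continuous. Suppose $\int c\,d\nu<0$ for every probability measure $\nu$ with $\int ag\,d\nu=0$. Then some bounded measurable $\psi$ satisfies*

$$\Big\langle a(\omega),\int\psi\,g(\omega)\,d\lambda\Big\rangle>c(\omega)\quad\text{for all }\omega\in\Omega.$$

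*Proof.* As $\psi$ varies, the functions $\langle a,\int\psi g\,d\lambda\rangle-c$ form a convex subset of $C(\Omega)$. Suppose it misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, some probability measure $\nu$ then gives all of these functions a nonpositive integral. The part that is linear in $\psi$ must integrate to zero, so $\int ag\,d\nu=0$. Taking $\psi=0$ gives $\int c\,d\nu\ge0$, a contradiction. ∎

**Proposition 1.** *Let Assumption 1 hold, $m\ge m^*$ and $\varepsilon>0$. There are bounded functions $\psi_t$ and points $\tau(t)\in\Theta$, both constant in $t$ on the cells of a finite Borel partition of $\mathcal K$, such that*

$$\langle v(\theta)-t,E_\theta\psi_t\rangle\ge\|Q_\theta-Q_{\tau(t)}\|_1-\varepsilon\quad\text{for all }\theta\in\Theta,\ t\in\mathcal K.\tag{8}$$

*Proof.* Fix $t$. Each prior satisfying (2) with this $t$ is trivial, and so is the average of any two of them. They therefore share a single response law $Q_\tau$. If there is no such prior, choose $\tau$ arbitrarily.

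Apply Lemma 1 on $\Theta$ with $a=v(\theta)-t$, $g=q_\theta$ and $c=\|Q_\theta-Q_\tau\|_1-\varepsilon$. This gives (8) at $t$ with strict inequality. Since $\Theta$ is compact, the same pair $(\psi,\tau)$ works in a neighbourhood of $t$. Finitely many such neighbourhoods cover $\mathcal K$. ∎

**Proposition 2.** *Under Assumptions 1 and 2, $m^*<\infty$ and $m^*+2$ is stable.*

*Proof.* Assumption 2 says that $\Delta q\ne0$ everywhere on $\mathcal D$. At each point of $\mathcal D$, some bounded function has nonzero integral against $\Delta q$, and this persists nearby. By compactness, there is a bounded vector of statistics whose mean $F(\theta)$ satisfies

$$|F(\theta)-F(\theta')|\ge c|\theta-\theta'|\quad\text{on }\Theta$$

for some $c>0$. Since $F$ is continuously differentiable near $\Theta$, there is a polynomial map $P$ whose derivative is within $c/2$ of that of $F$ on $\Theta$. As $\Theta$ is convex, $P-F$ is $c/2$-Lipschitz there. Hence

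$$\langle P(\theta)-P(\theta'),F(\theta)-F(\theta')\rangle\ge\tfrac12|F(\theta)-F(\theta')|^2.$$

Draw $\theta$ and $\theta'$ independently from a prior that is blind at the degree of $P$. The left side has mean $2\operatorname{tr}\operatorname{Cov}(P(\theta),F(\theta))=0$. The prior is thus a point mass, and $m^*<\infty$.

Now let $m=m^*+2$ and suppose (5) holds. Then $\int\Delta P\,\Delta q\,d\nu=0$ for every real polynomial $P$ of degree at most $m$. Take $P(\theta)=|\theta-\tau|^2P_1(\theta)$ with $\deg P_1\le m^*$. Writing $\theta=\tau+su$, we obtain

$$\int_{s>0}P_1(\theta)(q_\theta-q_\tau)\,d\nu=0.$$

If $\nu(s>0)>0$, the law of $\theta$ given $s>0$ is an $m^*$-blind prior with mixture density $q_\tau$. It is trivial, so $q_\theta=q_\tau$ for some $\theta\ne\tau$. This contradicts identifiability.

Hence $s=0$ almost surely. Linear polynomials then give $(\int uu'\,d\nu)\nabla q_\tau=0$. The matrix has trace one, which contradicts the linear independence of the partial derivatives. ∎

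**Proposition 3.** *Let Assumptions 1 and 2 hold, and let $m\ge m^*$ be stable. There are a bounded measurable map $(t,y)\mapsto\psi_t(y)$ and $L\ge1$ such that, for all $\theta\in\Theta$ and $t\in\mathcal K$,*

$$\langle v(\theta)-t,E_\theta\psi_t\rangle\ge\tfrac14|v(\theta)-t|^2,\qquad|E_\theta\psi_t|\le L|v(\theta)-t|.\tag{9}$$

*Proof.* We treat points on, near, and far from $v(\Theta)$ in turn.

*On $v(\Theta)$.* Fix $\tau$ and apply Lemma 1 on $\mathcal D_\tau$ with $a=\Delta v$, $g=\Delta q$ and $c=|\Delta v|^2$. By stability its hypothesis holds vacuously. We obtain a bounded $\phi$ with $\langle\Delta v,\int\phi\,\Delta q\,d\lambda\rangle>|\Delta v|^2$ on $\mathcal D_\tau$.

The subset of $\mathcal D$ where this inequality fails is compact and misses $\mathcal D_\tau$. Hence $\phi$ works for all nearby base points. A finite cover of $\Theta$ gives a Borel choice $\tau\mapsto\phi_\tau$ from a finite list. Put

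$$\alpha=v(\theta)-v(\tau),\qquad\beta=E_\theta\phi_\tau-E_\tau\phi_\tau.$$

Since $q$ is Lipschitz and $|\theta-\tau|\le|\alpha|$, there is $L_0$ such that, for all $\theta,\tau\in\Theta$,

$$\langle\alpha,\beta\rangle\ge|\alpha|^2,\qquad|\beta|\le L_0|\alpha|.$$

*Near $v(\Theta)$.* Given $t$, let $\tau$ be the lexicographically first minimizer of $|v(\tau)-t|$ over $\Theta$, which is a Borel function of $t$. Put $e=v(\tau)-t$, so that $v(\theta)-t=\alpha+e$. Optimality over the convex set $\Theta$ gives $\langle e,Dv(\tau)(\theta-\tau)\rangle\ge0$. By Taylor's theorem there is a constant $H\ge1$ with $\langle e,\alpha\rangle\ge-H|e||\alpha|^2$.

Let $\Lambda=L_0^2+\tfrac12$ and $\epsilon_0=1/(4\Lambda H)$. When $|e|<\epsilon_0$, define

$$\psi_t=\phi_\tau-E_\tau\phi_\tau+\Lambda e.$$

Then $E_\theta\psi_t=\beta+\Lambda e$. Using $L_0|\alpha||e|\le|\alpha|^2/4+L_0^2|e|^2$,

$$\begin{aligned}\langle\alpha+e,\beta+\Lambda e\rangle&\ge|\alpha|^2-L_0|\alpha||e|-\Lambda H|e||\alpha|^2+\Lambda|e|^2\\&\ge\tfrac12(|\alpha|^2+|e|^2)\ge\tfrac14|\alpha+e|^2.\end{aligned}$$

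By the choice of $\tau$, $|e|\le|\alpha+e|$, and so $|\alpha|\le2|\alpha+e|$. Hence $|E_\theta\psi_t|\le(2L_0+\Lambda)|\alpha+e|$.

*Far from $v(\Theta)$.* Suppose $|e|\ge\epsilon_0$. A prior satisfying (2) would be trivial, hence a point mass, which would force $t\in v(\Theta)$. So there is no such prior. Lemma 1 with $a=v(\theta)-t$, $g=q_\theta$ and $c=|a|^2$ gives a $\psi$ satisfying the first inequality of (9) in a neighbourhood of $t$. The far points form a compact set, so finitely many such functions suffice. If $M_1$ bounds them, then $|E_\theta\psi_t|\le(M_1/\epsilon_0)|v(\theta)-t|$. ∎

#### 3.2.2. Hiding a parameter from shallow trees.

For parameters on a lattice, the next lemma rests on the symmetrization of Minsky and Papert (1969) and its connection with secret sharing (Bogdanov et al. 2016). Real parameters must be encoded exactly. For this we use the fact that B-splines reproduce polynomials (Schoenberg 1946).

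**Lemma 2.** *Fix $m\ge0$ and $r\ge1$. There are $p_0$, $B$, a function $\theta\in\mathcal F_{r,B}$ on $\mathbb R^{p_0}$, and a way to draw $X\in\mathbb R^{p_0}$ given any $\vartheta\in\Theta$, such that:*

*(i) $\theta(X)=\vartheta$;*

*(ii) for every set $T$ of fewer than $r(m+1)$ coordinates and every product set $A$, the probability $P(X_T\in A\mid\vartheta)$ is a polynomial in $\vartheta$ of degree at most $m$.*

*Proof.* Let $U_1,U_2,\dots$ be independent and uniform on $[0,1)$. We first show that if $P$ is a polynomial of degree at most $j$, and $i\ge j$, then

$$z\mapsto E\,P(\lfloor z-U_1-\dots-U_i\rfloor)\ \text{ is a polynomial of degree at most }j.\tag{10}$$

This is clear for $j=0$. For $j\ge1$, integrating out $U_i$ shows that the function is locally absolutely continuous. Its derivative is the same expression with $i-1$ uniforms and with $P(w)$ replaced by $P(w)-P(w-1)$. Induction on $j$ proves (10).

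Suppose $k=1$ and put $L=r(m+1)$. Choose integers $c$ and $N$ such that $z=\vartheta+c\in[L,N]$ for all $\vartheta\in\Theta$. Draw $X$ as follows.

1. Draw $U_1,\dots,U_{L-1}$ as above. Let $W$ and $U_L$ be the integer and fractional parts of $z-U_1-\dots-U_{L-1}$. Then $0\le W\le N$.
2. Draw a uniformly random string of $N$ bits containing $W$ ones.
3. Replace each bit by a group of $r$ bits, uniform subject to having that bit as their parity.

Let $X$ consist of $U_1,\dots,U_L$ and the $N$ groups. Then

$$\vartheta=U_1+\dots+U_L+(\text{sum of the group parities})-c.$$

Each $U_i$ equals $\int_0^1I(U_i>u)\,du$, and each parity is a sum of $2^{r-1}$ rules of depth $r$. This proves (i).

Suppose $T$ contains $a$ of the uniforms and $j$ complete groups, so that $a+rj\le L-1$. The bits of $T$ in incomplete groups are fair and independent of the rest of $X_T$, so we ignore them. The vector $(U_1,\dots,U_L)$ is uniform on the coset $\{\sum u_i\equiv z \bmod 1\}$ of the torus. It is therefore exchangeable. Since $W=z-\sum U_i$, we may assume that $T$ contains $U_1,\dots,U_a$.

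Given all the uniforms, the $j$ parities show a specified pattern with $j_1$ ones with probability

$$\frac{(W)_{j_1}(N-W)_{j-j_1}}{(N)_j},$$

where $(\cdot)_j$ is the falling factorial. This is a polynomial of degree $j$ in $W$. Average it over the $L-1-a\ge j$ free uniforms outside $T$. By (10), the result is a polynomial of degree at most $j$ in $z-U_1-\dots-U_a$. Integrating over any set of values of $U_1,\dots,U_a$ leaves a polynomial in $\vartheta$ of degree at most $j\le|T|/r$.

For general $k$, encode the coordinates of $\vartheta$ independently. Probabilities of product sets multiply, so the total degree is at most $|T|/r<m+1$. ∎

#### 3.2.3. Error of least-squares boosting.

The next result is standard, and we include its proof for completeness.

**Proposition 4.** *Let $(x_i,z_i)$, $i\le n$, be independent copies of $(X,Z)$, where $Z\in\mathbb R^D$ is bounded and $\zeta(x)=E(Z\mid X=x)$. Let $\hat f$ be the output of Algorithm 2 on $\mathcal F_{\ell,A}$ after $N$ steps, with $A\ge1$. For every $w\in\mathcal F_{\ell,A}$,*

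$$(E\|\hat f-w\|_2^2)^{1/2}\le\|\zeta-w\|_2+\delta,\qquad\delta^2=CA^2\left\{\sqrt{\frac{\ell\log(2pn)}{n}}+\frac1N\right\},$$

*where $C$ depends only on $D$ and the bound on $Z$.*

*Proof.* Let $\mathcal R(f)=E\{|f(X)|^2-2\langle f(X),Z\rangle\}$, with empirical version $\mathcal R_n$. Let $f^*$ be the projection of $\zeta$ onto the $L^2(P_X)$ closure of $\mathcal F_{\ell,A}$. By convexity,

$$\|f^*-w\|_2\le\|\zeta-w\|_2,\qquad\|\hat f-f^*\|_2^2\le\mathcal R(\hat f)-\inf\mathcal R,$$

where infima and suprema are over $\mathcal F_{\ell,A}$. The last quantity is at most $\mathcal R_n(\hat f)-\inf\mathcal R_n+2\sup|\mathcal R_n-\mathcal R|$. It suffices to bound its mean by $\delta^2$.

Each step of Algorithm 2 minimizes the linearization of $\mathcal R_n$ over the class. The gap $G_j=\mathcal R_n(f_j)-\inf\mathcal R_n$ therefore satisfies $G_{j+1}\le(1-\alpha_j)G_j+4A^2\alpha_j^2$. By induction, $G_N\le16A^2/(N+2)$.

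Write $P_n-P$ for the centred empirical average. By the definition of the class,

$$\sup|\mathcal R_n-\mathcal R|\le A^2\sup_h|(P_n-P)h|+2A\sup_h|(P_n-P)(hZ)|,$$

where $h$ ranges over rules of depth $2\ell$. These have at most $H=\{2p(n+1)\}^{2\ell}$ restrictions to any $n$ points. For a real class bounded by $M_0$ with at most $H$ restrictions, symmetrization and the finite-class maximal inequality bound the expected supremum by $2M_0\sqrt{2\log(2H)/n}$ (Boucheron et al. 2005). Apply this to $h$ and to each coordinate of $hZ$. ∎

## 4. Boosting Wait and Service Time Distributions

### 4.1. Families of Order One

The following criterion extends the decoupling of location and scale. It does not require a parameter to be estimable separately from the later ones. It only requires a sequence of statistics in which that parameter dominates.

**Proposition 5.** *Let $\theta\mapsto q_\theta$ be continuously differentiable into $L^1(\lambda)$ on a box whose interior contains $\Theta$. Suppose that for each $\tau\in\Theta$ and $j\le k$ there are bounded functions $\phi_1,\phi_2,\dots$, a sign $\sigma$, and constants satisfying*

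$$\inf_iA_i>0,\qquad\sup_iC_i<\infty,\qquad C_i/A_i\to0,$$

*with the following property. For every $\theta$ in the box that agrees with $\tau$ in its first $j-1$ coordinates, $g_i(\theta)=E_\theta\phi_i$ is positive and*

$$\log\frac{g_i(\theta)}{g_i(\tau)}=\sigma a_i(\theta)(\theta_j-\tau_j)+R_i(\theta),\qquad a_i(\theta)\ge A_i,\quad|R_i(\theta)|\le C_i|\theta-\tau|.\tag{11}$$

*Then Assumption 2 holds, $m^*=1$, and degree one is stable.*

*Proof.* For $m=1$ we have $\Delta v=u$. Suppose (5) holds. We show by induction on $j$ that $u_j=0$ almost surely, which contradicts $|u|=1$.

Assume $u_1=\dots=u_{j-1}=0$ almost surely, and put $w=\sigma u_j$. Integrating coordinate $j$ of (5) against $\phi_i$ gives

$$\int\frac ws\left\{\frac{g_i(\tau+su)}{g_i(\tau)}-1\right\}d\nu=0.$$

Expressions at $s=0$ are read as limits. By (11), the integrand is at least

$$w(wA_i-C_i)\quad\text{if }w\ge0,\qquad\frac{|w|}{s}\left\{1-e^{s(C_i-|w|A_i)}\right\}\quad\text{if }w<0.$$

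These bounds are bounded below uniformly in $i$, $u$ and $s$. They have a strictly positive lower limit as $i\to\infty$ whenever $w\ne0$. By Fatou's lemma, $w=0$ almost surely. This proves stability.

Taking $\nu$ to be a point mass shows that $\Delta q$ never vanishes, which gives Assumption 2. Finally, a $1$-blind prior with mean $\tau\in\Theta$ satisfies $\int(\theta-\tau)(q_\theta-q_\tau)\,d\pi=0$. Unless $\pi$ is a point mass, weighting it by $|\theta-\tau|^2$ produces a solution of (5). ∎

We verify (11) on arbitrary compact boxes of the usual parameters. It is preserved when each coordinate is passed through a continuously differentiable link with nonzero derivative. Two sufficient conditions follow from the mean value theorem, with the first $j-1$ coordinates held fixed:

- **(E)** A single $g$ has $\sigma\partial_j\log g>0$ on the box, and does not depend on the later coordinates when $\theta_j=\tau_j$. Then $C_i=0$.
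- **(L)** We have $\sigma\partial_j\log g_i\to\infty$ uniformly, while the later partial derivatives of $\log g_i$ remain bounded.

*Location–scale families.* Let the base density $f$ be positive and absolutely continuous, with $\int(1+|y|)|f'|<\infty$. Condition (E) holds for the location with $\phi=I(y>\tau_1)$, and then for the scale with $\phi=I(y>\tau_1+1)$. Taking logarithms of the response covers the log-normal, Weibull and exponential families.

*The GND with varying shape.* Order the parameters as $(\mu,\gamma,b)$. The same two statistics handle $\mu$ and $b$, because $\mu$ is always the median. For $\gamma$, fix $\mu=\tau_1$, let $f$ be the density of $Y-\mu$, and use

$$\phi_i=I(0<y-\mu\le1/i)-I(1/i<y-\mu\le2/i).$$

Then

$$g_i=\int_0^{2/i}\min(z,2/i-z)\{-f'(z)\}\,dz,\qquad-f'(z)=c(\gamma,b)\,z^{\gamma-1}e^{-z^\gamma/(\gamma b^\gamma)},$$

where $c$ is smooth and positive. On this range, the logarithmic derivative of $-f'(z)$ is $\log z+O(1)$ in $\gamma$ and $O(1)$ in $b$. The logarithmic derivatives of $g_i$ are weighted averages of these, so (L) holds. Thus (6) holds with $m=1$ even when all three parameters depend on the covariates.

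*Other families.* The same averaging argument gives (L) in the following cases.

- For the first shape parameter of the gamma or beta family, use $I(y\le1/i)$. Its score there is $\log y+O(1)$.
- For the degrees of freedom of the Student $t$ family, first treat the location by (E), and then use $I(y>\mu+i)$. The score there is $-\log(y-\mu)+O(1)$.
- For the Poisson mean $\kappa$ of the zero-inflated Poisson family, use $I(y=i)$. Its score is $i/\kappa-1$.

In each case the score of the last parameter is bounded on the same event. That parameter satisfies (E) with $I(y\le1/2)$, $I(y>\mu+1)$ and $I(y=0)$, respectively.

### 4.2. Rounding, Mixing and Competing Clocks

**Proposition 6.**

*(a) Fix $\gamma$, and record a GND response only by the interval containing it, in a partition of the line into finitely many (at least three) intervals. With $\theta=(\mu,\log b)$, we have $2\le m^*<\infty$ for every sufficiently large box $\Theta$.*

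*(b) Mixtures of $K$ exponential distributions, parameterized by their weights and by rates in a compact subinterval of $(0,\infty)$, have $m^*\le2K$.*

*(c) If $Q_\theta$ is exponential with rate $e^{\theta_1}+e^{\theta_2}$ and $\Theta$ has nonempty interior, then $m^*=\infty$.*

*Proof.* (a) The cumulative probabilities at two cut points determine $(\mu,b)$ by a smooth inverse. Hence Assumption 2 holds and $m^*<\infty$.

Choose $t=(t_1,0)$ with $t_1$ to the right of all cut points. We claim that zero lies in the convex hull of the finite-dimensional vectors $(\theta-t)\otimes q_\theta$, where $\theta\in\mathbb R^2\setminus\{t\}$. Otherwise there are functions $\psi_1,\psi_2$ on the bins, not both zero, with

$$(\mu-t_1)E_\theta\psi_1+(\log b)E_\theta\psi_2\ge0\quad\text{for all }\theta.$$

Letting $b\to0$ with $\mu$ inside any bin shows that $\psi_2\le0$. Taking $\mu=t_1$ and $b>1$ gives $E_\theta\psi_2\ge0$. Every bin has positive probability, so $\psi_2=0$.

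By continuity, $E_\theta\psi_1=0$ whenever $\mu=t_1$. As $b\to0$ with $\mu=t_1$, the probability of each bin is negligible relative to that of its right neighbour. Working from right to left gives $\psi_1=0$, a contradiction.

The claim supplies a finitely supported prior satisfying (2). It has mean $t$ and no mass at $t$, so it is nontrivial. Any $\Theta$ containing its support has $m^*\ge2$.

(b) Let $G_\theta$ be the mixing distribution of the rate. Its $i$-th moment $M_i(\theta)$ is a polynomial of degree $i+1$ in $\theta$. If $\pi$ is $2K$-blind and $i\le2K-1$, then $\int(M_i-E_\pi M_i)\,Q_\theta\,d\pi=0$. Uniqueness of Laplace transforms gives $\int(M_i-E_\pi M_i)\,G_\theta\,d\pi=0$. Taking the $i$-th moment yields $\operatorname{Var}_\pi M_i=0$. Two distributions with at most $K$ atoms and the same first $2K-1$ moments coincide, so $\pi$ is trivial.

(c) Let $\Gamma$ be an arc of a curve $e^{\theta_1}+e^{\theta_2}=c$ in the interior of $\Theta$. We first show that no nonzero polynomial vanishes on $\Gamma$. By analyticity, such a polynomial $P$ would vanish on the whole curve. After dividing out powers of $\theta_2-\log c$, we may assume that $P(\cdot,\log c)$ is nonzero. Along the curve, $\theta_2-\log c=O(e^{\theta_1})$ as $\theta_1\to-\infty$. Hence $P(\theta_1,\log c)\to0$, which is impossible.

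It follows that, for every $m$, the sets $v(\Gamma)$ and $v(\mathbb R^2)$ have the same affine hull. Choose points of $\Gamma$ whose images form a full-dimensional simplex in this hull, and let $t$ be its barycentre. Translate the points by $(\epsilon,\epsilon)$. For small $\epsilon>0$ they remain in $\Theta$, and the new simplex still contains $t$.

We now have two priors with $\int v\,d\pi=t$. The rate is $c$ under the first and $ce^\epsilon$ under the second. Their average satisfies (2) and is nontrivial. ∎

Together with Theorem 1, these statements have direct consequences. An additive GND model can be boosted with stumps, but after rounding no loss function guarantees this. Hyperexponential service times can be boosted even when their components merge. The time until the first of two unlabelled events, such as service or abandonment, cannot be boosted at any fixed depth when both log-rates are additive.

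## 5. Discussion

Whether distributional knowledge can be integrated with boosting is decided by the order of the family. A non-convex likelihood is never in itself an obstruction. Every regular family can be fitted by repeated least squares, and many standard families need no extra depth. An approximate law, such as a heavy-traffic limit, costs only a constant multiple of its total variation error.

The results have limits. The parameter set is compact, and the best rule is found by exhaustive search. The pseudo-residuals come from separation and compactness, so their constants are not explicit, and we make no claim about performance on data. Degree $m^*$ gives consistency, but in general we prove the rate (6) only at degree $m^*+2$. Finally, the exact threshold in Theorem 1 concerns local procedures. Appendix B shows that the exponent of the running time must depend on the family for all statistical query algorithms. We do not know whether the order determines that exponent.

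## Appendix A: Boosted least-squares regression

Algorithm 2 is the method of Frank and Wolfe (1956) applied to tree leaves.

> **Algorithm 2.** Least-squares boosting over $\mathcal F_{\ell,A}$
>
> Set $f_0=0$. For $j=0,\dots,N-1$:
>
> 1. Find the rule $h$ of depth $\ell$ that maximizes the norm of $d_h=\sum_ih(x_i)\{z_i-f_j(x_i)\}$.
> 2. Set $a=Ad_h/|d_h|$, or $a=0$ if $d_h=0$.
> 3. Set $f_{j+1}=(1-\alpha_j)f_j+\alpha_jah$, where $\alpha_j=2/(j+2)$.
>
> Return $\hat f=f_N$.

## Appendix B: No exponent works for all regular families

A statistical query algorithm requests expectations of functions $\phi(X,Y)\in[-1,1]$ and receives answers accurate to within a tolerance $\kappa$. The following adapts the parity argument of Kearns (1998).

**Proposition 7.** *For every $j\ge2$ there is a one-parameter family satisfying Assumptions 1 and 2 with the following property. Suppose a deterministic algorithm makes $N$ queries and attains $E\|\hat Q(X)-Q_{\theta(X)}\|_1\le1/16$ under every law (1) with $r=B=1$. Then $Np/\kappa^2+64\ge\binom pj$.*

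*Proof.* For $\theta\in[0,1]$ and $y\in[0,2\pi)$, let

$$q_\theta(y)=\frac1{2\pi}\left\{1+\frac{1+\theta}{4}\cos(y-\pi j\theta)\right\}.$$

The first Fourier coefficient has modulus proportional to $1+\theta$, so the family is regular.

Let $X$ be uniform on $\{0,1\}^p$, and let $\chi_T(x)=(-1)^{\sum_{i\in T}x^{(i)}}$. For a set $I$ of $j$ covariates, let $\theta(x)$ be their average. The conditional density is $\{1+g_I(x)\cos y\}/(2\pi)$, where

$$g_I=\frac38\chi_I-\frac1{8j}\sum_{i\in I}\chi_{I\setminus\{i\}}.$$

Answer every query as though $Y$ were uniform and independent of $X$. Under $I$, the error of the answer is $E(g_I\tilde\phi)$, where $\tilde\phi(x)=\int\phi(x,y)\cos y\,dy/(2\pi)$. If this exceeds $\kappa$ in absolute value, then $|E(\chi_T\tilde\phi)|>\kappa$ for some $T\subset I$ with $|T|\ge j-1$. By Parseval's identity there are at most $\kappa^{-2}$ such sets $T$, and each lies in at most $p$ sets $I$. Thus the answers are valid for all but $Np/\kappa^2$ sets $I$.

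Let $\hat Q$ be the resulting forecast and put $\hat g(x)=2\int\cos y\,d\hat Q(x)$, so that $|\hat g|\le2$. If its error under $I$ is at most $1/16$, then $E|\hat g-g_I|\le1/8$, and hence $E(\hat g\chi_I)\ge1/4$. By Parseval's identity this holds for at most $64$ sets $I$. ∎
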